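\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{A Corrected Inner Bound for Interference Channels with Generalized Feedback, with a Short Proof by Tree Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the inner bound that Zaidi stated in 2014 for the two-user discrete memoryless interference channel with generalized feedback. As printed, the bound is false: on a channel whose sum capacity is at most two bits, it contains a rate pair of sum three bits. We show that subtracting one mutual information term from two of its ten constraints makes it true, and that no smaller multiple of this term suffices. The corrected bound follows from an inner bound with four constraints per receiver, which we prove from first principles for all finite alphabets. Each encoder walks down a random tree, steered by its quantized feedback, and each decoder maximizes a product score. The error analysis is one marginalization followed by Markov's inequality, with no typical sets and no covering or packing lemma. Zaidi's companion bound for injective deterministic channels with intermittent feedback is also false as printed, and we give a valid replacement.
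\end{abstract}

\section{Introduction}\label{secI}

In an interference channel (IC), two senders share a medium and each addresses its own receiver. The standard coding scheme is that of Han and Kobayashi \cite{HK81}, which splits each message into a public and a private part. Its superposition form is studied in \cite{CMGE08}.

Feedback lets the senders help each other. When it is strong, a sender can decode part of the other message and forward it \cite{ST11,YT11}. When it is weak, the sender can instead forward a compression of what it hears, as a relay does in compress-and-forward \cite{CG79}, quantize-map-and-forward \cite{ADT11} and noisy network coding \cite{LKEC11}. Zaidi \cite{Z14} combined the second option with rate splitting and stated an inner bound for the IC with generalized feedback (IC-GF). That paper describes the code and refers to a draft for the error analysis.

Our aim is a simple proof of this bound. \emph{The statement in \cite[Theorem~1]{Z14} is false, so it cannot be proved as printed.} We give a counterexample, correct two of the ten constraints by one term, and show that the coefficient of this term cannot be lowered (Theorem~\ref{thm-printed}). We are not aware of an earlier correction. We then prove an inner bound that contains the corrected one, for every channel with finite alphabets and every distribution allowed in \cite{Z14} (Theorem~\ref{thm-main}).

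The region has the form that one expects from noisy network coding, and our main contribution is its proof. The closest earlier argument is that of Lim \textit{et al.} \cite{LKEC11}, whose Theorem~3 uses the same layering of auxiliary variables. Their method needs the covering, conditional typicality and joint typicality lemmas, a sum over all sequences of compression indices, and the elimination of the compression rates. The backward decoding proof of Hou and Kramer \cite{HK16} treats one block at a time. In exchange it needs a closing phase to deliver the last indices and a further argument to discard the constraints for decoding them. Lee and Chung \cite{LC14} obtain noisy network coding by unfolding the network and applying a general coding theorem. The proof in Section~\ref{secV} needs none of these steps. The transmitted symbols are exactly independent and identically distributed (i.i.d.), encoding never fails, and one formula gives all the rate constraints.

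The ingredients have precedents. We quantize by a race of exponential variables, which is the Poisson functional representation of Li and El Gamal \cite{LE18}. Our decoder's weights are a variant of the reciprocal ranks that Liu and Li \cite{LL24} use for nonunique decoding in one-shot acyclic networks, and they have the same kind of logarithmic cost. Sorting wrong paths by where they leave the right one is classical for tree codes, and the bound $\min\{1,x\}\le x^\rho$ is Gallager's device; see \cite{G68} for both. Relaying by random maps, with errors grouped by cuts, follows \cite{ADT11,LKEC11}.

Finally, we turn to the injective deterministic IC \cite{EC82} with intermittent feedback. The bound in \cite[Theorem~2]{Z14} also fails, and we replace it. When the receivers know the feedback states, the replacement attains the capacity region that Karakus \textit{et al.} \cite{KWD13} found for the linear deterministic model.

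\section{Problem Setup}\label{secII}

An IC-GF is a memoryless channel $P_{Y_1Y_2Y_3Y_4|X_1X_2}$ with finite alphabets. For $k=1,2$, Encoder $k$ sends $X_k$ and observes $Y_k$, while Decoder $k$ observes $Y_{k+2}$. The messages $W_1,W_2$ are independent, and $W_k$ is uniform on $\{1,\dots,M_k\}$. We write $\log$ for the logarithm to base $2$.

\begin{definition}
An $(M_1,M_2,n,\epsilon)$ code is given by maps $X_{k,i}=\phi_{k,i}(W_k,Y_k^{i-1})$, $1\le i\le n$, and $\hat W_k=\psi_k(Y_{k+2}^n)$ with $\Pr[\hat W_k\ne W_k]\le\epsilon$ for $k=1,2$. A nonnegative pair $(R_1,R_2)$ is achievable if, for each $\epsilon>0$, some such code has $M_k\ge 2^{nR_k}$ for $k=1,2$. The capacity region $\mc C$ is the closure of the set of these pairs.
\end{definition}

The \emph{mirror image} of a constraint is obtained by exchanging the indices $1$ and $2$ and replacing $Y_3$ by $Y_4$. For $\K\subseteq\{1,2\}$ we write $\K^c=\{1,2\}\setminus\K$ and $U_\K=(U_l)_{l\in\K}$, and likewise for other letters.

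\section{Interference Channel with Generalized Feedback}\label{secIII}

\subsection{Inner Bound}

As in \cite{Z14}, we consider distributions on finite alphabets of the form
\begin{equation}\label{eq-law}
P=P_Q\,P_{U_1X_1|Q}\,P_{U_2X_2|Q}\,P_{Y_1Y_2Y_3Y_4|X_1X_2}\,P_{V_1|U_1Y_1Q}\,P_{V_2|U_2Y_2Q}.
\end{equation}
For $k=1,2$ and $\K\subseteq\{1,2\}$, put
\begin{equation}\label{eq-J}
J_k(\K)=H(Y_{k+2},V_{\K^c}|U_{\K^c},Q)-H(Y_{k+2},V_1,V_2|U_1,U_2,X_k,Q)+\sum_{l\in\K}H(V_l|U_l,Y_l,Q).
\end{equation}
Let $\mc R^\star$ consist of the nonnegative pairs $(R_1,R_2)$ for which some distribution \eqref{eq-law} and some $R_{10},R_{20}\ge0$ satisfy
\begin{equation}\label{eq-region}
R_k-R_{k0}+\sum_{l\in\K}R_{l0}\le J_k(\K),\qquad k=1,2,\quad \K\subseteq\{1,2\}.
\end{equation}
As in \cite{Z14}, we do not require $R_{k0}\le R_k$.

\begin{theorem}\label{thm-main}
For every IC-GF with finite alphabets, $\mc R^\star\subseteq\mc C$.
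\end{theorem}

\textbf{Proof:} See Section~\ref{secV}, which uses nothing from this section beyond \eqref{eq-law}--\eqref{eq-region}. \done

\medskip
To compare with \cite{Z14}, abbreviate $A_k=(U_k,V_k)$, $\hat R_k=I(V_k;Y_k|U_k,Q)$ and $D=I(A_2;A_1,X_1|Q)$. For $0\le\alpha\le1$, define $\mc R(\alpha)$ like $\mc R^\star$, with \eqref{eq-region} replaced by the following five constraints and their mirror images:
\begin{subequations}\label{eq-Z}
\begin{align}
R_1&\le I(A_1,X_1;Y_3,A_2|Q)-\hat R_1,\label{Za}\\
R_1+R_{20}&\le I(A_1,A_2,X_1;Y_3|Q)+D-\hat R_1-\hat R_2,\label{Zb}\\
R_1-R_{10}+R_{20}&\le\min\{I(A_1,A_2,X_1;Y_3|Q)-\hat R_1,\ I(A_2,X_1;Y_3|A_1,Q)\}+D-\hat R_2,\label{Zc}\\
R_1-R_{10}&\le\min\{I(A_1,X_1;Y_3|A_2,Q),\ I(A_2,X_1;Y_3|A_1,Q)\}+D-\hat R_1-\hat R_2,\label{Zd}\\
R_1-R_{10}&\le I(X_1;Y_3|A_1,A_2,Q)+D-\alpha I(A_1;A_2|Q).\label{Ze}
\end{align}
\end{subequations}
For $\alpha=0$ these are the constraints (6a)--(6j) of \cite{Z14}, and Theorem~1 there asserts that $\mc R(0)\subseteq\mc C$.

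\begin{theorem}\label{thm-printed}
(i) For every IC-GF with finite alphabets, $\mc R(1)\subseteq\mc R^\star\subseteq\mc C$.
(ii) There is such a channel for which $\mc R(\alpha)\not\subseteq\mc C$ whenever $0\le\alpha<1$.
\end{theorem}

\textbf{Proof:} (i) We leave the conditioning on $Q$ implicit. By the chain rule, the first two terms of $J_1(\K)$ add up to
\[
H(U_\K,X_1|U_{\K^c})-H(X_1,A_\K|Y_3,A_{\K^c}).
\]
Since $(U_1,X_1)$ and $U_2$ are independent, $H(U_\K,X_1|U_{\K^c})=H(X_1|U_1)+\sum_{l\in\K}H(U_l)$. Also $H(U_l)+H(V_l|U_l,Y_l)=H(A_l)-\hat R_l$. With $\kappa=I(X_1;V_1|U_1)\ge0$, it follows that
\[
J_1(\K)-\kappa=H(X_1|A_1)+\sum_{l\in\K}\big[H(A_l)-\hat R_l\big]-H(X_1,A_\K|Y_3,A_{\K^c}).
\]
Using $H(A_2)+H(A_1,X_1)=H(A_1,A_2,X_1)+D$, we get
\begin{align*}
J_1(\emptyset)-\kappa&=I(X_1;Y_3|A_1,A_2)+D-I(A_1;A_2),\\
J_1(\{1\})-\kappa&=I(A_1,X_1;Y_3,A_2)-\hat R_1,\\
J_1(\{2\})-\kappa&=I(A_2,X_1;Y_3|A_1)+D-\hat R_2,\\
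J_1(\{1,2\})-\kappa&=I(A_1,A_2,X_1;Y_3)+D-\hat R_1-\hat R_2.
\end{align*}
So the four cases of \eqref{eq-region} with $k=1$ follow, in this order, from \eqref{Ze} with $\alpha=1$, \eqref{Za}, \eqref{Zc} and \eqref{Zb}. The case $k=2$ is symmetric, and Theorem~\ref{thm-main} gives the second inclusion.

(ii) Let $X_1,X_2\in\mathbb F_2^2$ and $Y_3=Y_4=X_1+X_2$. Let $Y_1=Y_2=B$, the first bit of this sum. Both decoders see the same word, which has $4^n$ possible values. Each value is decoded to a single message pair, so both decoders are right with probability at most $4^n/(M_1M_2)$. Hence $R_1+R_2\le2$ throughout $\mc C$.

Now take $Q$ constant, $U_k=X_k$ independent and uniform, and $V_1=V_2=B$. Then $\hat R_1=\hat R_2=1$ and $D=I(A_1;A_2)=2$. Moreover,
\begin{gather*}
I(A_1,X_1;Y_3,A_2)=3,\qquad I(A_1,A_2,X_1;Y_3)=2,\\
I(A_2,X_1;Y_3|A_1)=I(A_1,X_1;Y_3|A_2)=1,\qquad I(X_1;Y_3|A_1,A_2)=0.
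\end{gather*}
The right sides of \eqref{Za}--\eqref{Ze}, and of their mirror images, are therefore $2,\,2,\,2,\,1,\,2-2\alpha$. Put $\eta=\min\{1/2,1-\alpha\}>0$ and choose $R_1=R_2=1+\eta$ and $R_{10}=R_{20}=1-\eta$. The left sides are $1+\eta,\,2,\,1+\eta,\,2\eta,\,2\eta$, so all the constraints hold. Yet $R_1+R_2=2+2\eta>2$. For $\alpha=0$ the pair is $(3/2,3/2)$. \done

\subsection{Comments}

\begin{remark}
Constraint \eqref{Ze} guards against a wrong private message when the public messages and the compressions are all right. In that event $A_1$ and $A_2$ are the transmitted variables, so their dependence on each other is no evidence against the wrong message. The printed bound counts it nonetheless. Separately, \cite{Z14} asserts the Markov chains $V_k\leftrightarrow U_k\leftrightarrow X_k$. These do not follow from \eqref{eq-law}: take $V_1=Y_1=X_1$ with $U_1$ constant. We do not use them. They hold in the counterexample, so imposing them would not save the printed bound.
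\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm-printed}(i) shows that \eqref{Zd} can be dropped and that the other four constraints can each be relaxed by $I(X_1;V_1|U_1,Q)$, and likewise for their mirror images. In particular, the printed constraints are valid for every distribution with $I(A_1;A_2|Q)\le I(X_k;V_k|U_k,Q)$ for $k=1,2$.
\end{remark}

\begin{remark}
The terms of \eqref{eq-J} can be read from the code. The set $\K$ lists the encoders whose paths a wrong candidate has already left. The first term comes from the mean likelihood of such candidates, which is a marginal of $P$. The second comes from the likelihood of the true candidate. The third arises because the true path won the encoder's races, which the decoder can exploit since the race variables are part of the codebook. Paths in a tree never meet again after they part, so each encoder contributes at most one transition to the analysis.
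\end{remark}

\section{Injective Deterministic IC with Intermittent Feedback}\label{secIV}

In this model the alphabets are finite, $T_k=t_k(X_k)$, $Y_3=f_3(X_1,T_2)$ and $Y_4=f_4(X_2,T_1)$, where $f_3$ and $f_4$ are one-to-one in the second argument for each value of the first. An i.i.d.\ sequence of states $S=(S_1,S_2)$, independent of the messages, is revealed to both encoders with unit delay. Encoder $k$ also receives $Y_{k+2}$ with unit delay when $S_k=1$, which has probability $p_k$. Otherwise it receives an erasure.

\subsection{Inner Bound}

The region of \cite[Theorem~2]{Z14} is not achievable in general. Take binary inputs, $T_k=X_k$, $Y_3=Y_4=X_1\oplus X_2$ and $S_1=S_2$, with $p_1=p_2=1/2$. For independent uniform inputs, the five constraints on user~1 in \cite[(11)]{Z14} have right sides $2,\,1,\,1,\,1/2,\,3$. Their left sides are those of \eqref{eq-Z}, and the constraints on user~2 are symmetric. They admit $R_1=R_2=3/4$ with $R_{10}=R_{20}=1/4$. But both decoders see the same $n$ bits, so $R_1+R_2\le1$.

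\begin{theorem}\label{thm-if}
Let $\sigma=0$ if both decoders know the state sequence, and $\sigma=H(S)$ if they do not (the model of \cite{Z14}). A nonnegative pair $(R_1,R_2)$ is in the capacity region if some $P_QP_{X_1|Q}P_{X_2|Q}$, with $Q$ finite, and some $R_{10},R_{20}\ge0$ satisfy the following constraints and their mirror images:
\begin{equation}\label{eq-if}
\begin{aligned}
R_1-R_{10}&\le H(Y_3|T_1,T_2,Q),\\
R_1&\le H(Y_3|T_2,Q)+p_2H(T_1|Y_3,T_2,Q),\\
R_1-R_{10}+R_{20}&\le H(Y_3|T_1,Q)+p_1H(T_2|Y_3,T_1,Q),\\
R_1+R_{20}&\le H(Y_3|Q)-\sigma.
\end{aligned}
\end{equation}
\end{theorem}

\textbf{Proof:} Let $\tilde T_2$ be $T_2$ if $S_1=1$ and an erasure otherwise. Define $\tilde T_1$ from $T_1$ and $S_2$ in the same way. By injectivity, Encoder~1 can compute $Y_1=(S,\tilde T_2)$ and Encoder~2 can compute $Y_2=(S,\tilde T_1)$. Apply Theorem~\ref{thm-main} with $U_k=T_k$ and $V_k=Y_k$, appending $S$ to the decoders' outputs if they know it. In $J_1(\K)$ the sum vanishes and the subtracted entropy is $H(S)$. If $\K\ne\{1,2\}$, then $V_{\K^c}$ reveals $S$, so $J_1(\K)=H(Y_3,V_{\K^c}|T_{\K^c},S,Q)$. Averaging over $S$ gives the first three lines of \eqref{eq-if}. For $\K=\{1,2\}$ we get $H(Y_3|Q)-\sigma$. \done

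\subsection{Linear Deterministic IC with Intermittent Feedback}

In the linear model of \cite{ADT11}, Decoder $k$ sees the modulo-two sum of the top $n_{k1}$ bits of $X_1$ and the top $n_{k2}$ bits of $X_2$, aligned at the lowest bit. Here $T_1$ is the top $n_{21}$ bits of $X_1$, and $T_2$ is the top $n_{12}$ bits of $X_2$. Suppose that the decoders know the states, and put $d=(n_{11}-n_{21})^+$. For uniform inputs the right sides of \eqref{eq-if} are
\[
d,\qquad n_{11}+p_2(n_{21}-n_{11})^+,\qquad \max\{n_{12},d\}+p_1\min\{n_{12},d\},\qquad \max\{n_{11},n_{12}\}.
\]
These are the bounds obtained in \cite[Sec.~IV-D]{KWD13}, where they are shown to give the capacity region. Theorem~\ref{thm-if} is thus tight in this case.

\section{Proof of Achievability (Theorem~\ref{thm-main})}\label{secV}

Fix a distribution $P$ of the form \eqref{eq-law} and nonnegative rates satisfying \eqref{eq-region}. We write $P(\cdot|\cdot)$ for the conditional probabilities of $P$, with the arguments naming the variables. Let $\theta$ be the smallest positive entry of the test channels $P_{V_k|U_kY_kQ}$, $k=1,2$, and put
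\begin{equation}\label{eq-delta}
\lambda=\int_0^\infty\frac{e^{-z}\,dz}{z+\theta},\qquad \Lambda=1+\ln(1+1/\theta),\qquad \delta=1+2\log(2\Lambda).
\end{equation}
Splitting the integral at $z=1$ shows that $\lambda\le\Lambda$. We first construct codes with $M_k=\lceil2^{n(R_k-\delta)}\rceil$ and vanishing error probability. The loss $\delta$ is removed in the last paragraph.

\medskip
\noindent\textbf{Codebook Generation:} Let $L_k=\lceil2^{nR_{k0}}\rceil$, and call $w\bmod L_k$ the public part of a message $w$ of user $k$. Encoder $k$ has one tree for each possible public part $b$. The nodes of depth $i$ in this tree are the pairs $a=(b,v^i)$ with $v^i\in\mc V_k^i$, for $0\le i\le n$. The children of $a$ are obtained by appending a letter $v\in\mc V_k$.

Draw $Q_1,\dots,Q_n$ i.i.d.\ from $P_Q$. Given these, label the nodes independently. For $1\le i\le n$, a node $a$ of depth $i-1$ receives
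\begin{itemize}
\item a letter $u_k(a)$ drawn from $P_{U_k|Q}(\cdot|Q_i)$;
\item for each message $w$, a letter $x_k(a,w)$ drawn from $P_{X_k|U_kQ}(\cdot|u_k(a),Q_i)$, independently given $u_k(a)$;
\item for each $v\in\mc V_k$, an exponential variable $z_k(a,v)$ of mean $1$, independent of everything else.
\end{itemize}

\medskip
\noindent\textbf{Encoding:} Encoder $k$ starts at the root of the tree $W_k\bmod L_k$. At time $i$ it is at a node $a$ of depth $i-1$. It sets $U_{k,i}=u_k(a)$, sends $X_{k,i}=x_k(a,W_k)$, observes $Y_{k,i}$, and moves to the child given by
\[
V_{k,i}=\arg\min_{v}\ \frac{z_k(a,v)}{P_{V_k|U_kY_kQ}(v|U_{k,i},Y_{k,i},Q_i)},
\]
where a zero denominator gives $+\infty$. Write $Z_{k,i}=z_k(a,V_{k,i})$. All ties are broken in a fixed order.

\medskip
\noindent\textbf{Decoding:} We describe and analyze Decoder~1; Decoder~2 is symmetric. A \emph{candidate} is a tuple $c=(w_1,b_2,v_1^n,v_2^n)$. It specifies a path along $v_1^n$ in Encoder~1's tree $w_1\bmod L_1$ and a path along $v_2^n$ in Encoder~2's tree $b_2$. If $a_k$ is the node of depth $i-1$ on path $k$, put $u_{k,i}=u_k(a_k)$, $z_{k,i}=z_k(a_k,v_{k,i})$ and $x_{1,i}=x_1(a_1,w_1)$. The decoder outputs the message $w_1$ of a candidate that maximizes
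\begin{equation}\label{eq-score}
s(c)=\prod_{i=1}^n\frac{P(Y_{3,i},v_{1,i},v_{2,i}\,|\,u_{1,i},u_{2,i},x_{1,i},Q_i)}{(z_{1,i}+\theta)(z_{2,i}+\theta)}.
\end{equation}

\medskip
\noindent\textbf{Error Analysis:}

\emph{1) The true candidate.} Among independent exponential variables whose rates $p(v)$ sum to $1$, the smallest has index $v$ with probability $p(v)$, and its value is exponential with mean $1$. Apply this to the encoders' minimizations. The labels met at time $i$ are independent of the earlier transmission, and the outputs at time $i$ are independent of the current $z$-labels. Hence the tuples
\[
\Omega_i=(Q,U_1,U_2,X_1,X_2,Y_1,\dots,Y_4,V_1,V_2,Z_1,Z_2)_i,\qquad 1\le i\le n,
\]
are i.i.d., and their discrete coordinates have law $P$. Moreover, $Z_k=\zeta_kP(V_k|U_k,Y_k,Q)$ with $\E\zeta_k=1$. By the choice of $\theta$, we have $Z_k+\theta\le(\zeta_k+1)P(V_k|U_k,Y_k,Q)$. Jensen's inequality gives
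\begin{equation}\label{eq-race}
\E\log(Z_k+\theta)\le1-H(V_k|U_k,Y_k,Q).
\end{equation}
The true candidate $(W_1,W_2\bmod L_2,V_1^n,V_2^n)$ has a score $s^*$ that is almost surely positive.

\smallskip
\emph{2) Wrong candidates.} Call a candidate wrong if $w_1\ne W_1$. Let $\tau_k\in\{0,\dots,n+1\}$ be the least depth at which its $k$th path differs from the path of Encoder $k$, with $\tau_k=n+1$ if the paths coincide. Fix $\tau=(\tau_1,\tau_2)$, and let $\mc E_\tau$ be the event that a wrong candidate with this $\tau$ has score at least $s^*$. Put
\[
\K_i=\{k:\tau_k<i\},\qquad r(\K)=R_1-\delta-R_{10}+\sum_{l\in\K}R_{l0}.
\]
The set $\K_1$ records which public parts are wrong. There are $M_1-1\le2^{n(R_1-\delta)}$ wrong messages $w_1$, and at most $(M_1-1)/L_1$ of them have the right public part. There are $L_2-1\le2^{nR_{20}}$ wrong values of $b_2$. Since $\K_1\subseteq\K_i$, the number of pairs $(w_1,b_2)$ compatible with $\tau$ is at most
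\begin{equation}\label{eq-count}
2^{nr(\K_1)}\le\prod_{i=1}^n2^{r(\K_i)}.
\end{equation}

\smallskip
\emph{3) Their mean score.} Let $\mc F$ be generated by the messages, $Q^n$, the channel outputs and the labels that the encoders read. These labels are $u_k(a)$, $x_k(a,W_k)$ and $z_k(a,\cdot)$ at the visited nodes $a$. The transmission depends on no other label, so given $\mc F$ the unread labels are still drawn as in the codebook generation.

Fix a compatible pair $(w_1,b_2)$, and sum $\E[s(c)/s^*\,|\,\mc F]$ over all $(v_1^n,v_2^n)$ with the given $\tau$. These sequences form a product set: $v_{k,i}$ equals $V_{k,i}$ for $i<\tau_k$, differs from it for $i=\tau_k$, and is free for $i>\tau_k$. The factors in \eqref{eq-score} involve nodes of different depths, so they are independent given $\mc F$. The conditional mean of the $i$th factor depends on the sequences only through $(v_{1,i},v_{2,i})$. The sum is therefore a product of $n$ terms, one for each time.

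Suppose that $i\notin\{\tau_1,\tau_2\}$, and write $\K=\K_i$. For $k\notin\K$, the values $u_{k,i},v_{k,i},z_{k,i}$ are the true ones. For $k\in\K$, the labels $u_{k,i},z_{k,i}$ are unread and $v_{k,i}$ is free. The label $x_{1,i}$ is unread because $w_1\ne W_1$. Each unread $z$-label contributes $\lambda$. By \eqref{eq-law}, the unread letters have law $P(u_\K,x_1|U_{\K^c,i},Q_i)$, and
\[
\sum_{u_\K,\,x_1,\,v_\K}P(u_\K,x_1|u_{\K^c},q)\,P(y_3,v_1,v_2|u_1,u_2,x_1,q)=P(y_3,v_{\K^c}|u_{\K^c},q).
\]
Thus the $i$th term is the value at $\Omega_i$ of
\begin{equation}\label{eq-G}
G(\K)=\frac{P(Y_3,V_{\K^c}|U_{\K^c},Q)}{P(Y_3,V_1,V_2|U_1,U_2,X_1,Q)}\prod_{k\in\K}\lambda\,(Z_k+\theta).
\end{equation}
At the at most two remaining times, use only that $z_{k,i}\ge0$ and that the numerator in \eqref{eq-score} sums to at most $1$ over $(v_{1,i},v_{2,i})$. The term is then at most the value at $\Omega_i$ of
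\[
G^*=\frac{(Z_1+\theta)(Z_2+\theta)}{\theta^2\,P(Y_3,V_1,V_2|U_1,U_2,X_1,Q)}.
\]

\smallskip
\emph{4) Markov's inequality.} Let $\xi_i$ be $2^{r(\K_i)}$ times the value of $G(\K_i)$ or $G^*$ just assigned to time $i$. By \eqref{eq-count} and Markov's inequality, for every $0<\rho\le1$,
\begin{equation}\label{eq-markov}
\Pr[\mc E_\tau\,|\,\mc F]\le\min\Big\{1,\prod_{i=1}^n\xi_i\Big\}\le\prod_{i=1}^n\xi_i^{\rho}.
\end{equation}
The $\xi_i$ are independent by step~1. From \eqref{eq-G}, \eqref{eq-race} and \eqref{eq-J}, and then \eqref{eq-region} and \eqref{eq-delta},
\[
\E\log\big(2^{r(\K)}G(\K)\big)\le r(\K)-J_1(\K)+|\K|\log(2\lambda)\le-\delta+2\log(2\Lambda)=-1 .
\]
Each $G(\K)$ is bounded away from $0$ and has finite mean. So the function $\rho\mapsto\E(2^{r(\K)}G(\K))^\rho$, which equals $1$ at $\rho=0$, has a negative right derivative there. Choose $\rho$ so small that the maximum $\gamma$ of these four functions is less than $1$. The variable $G^*$ also has finite mean. Taking expectations in \eqref{eq-markov} and summing over $\tau$, we obtain
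\[
\Pr[\hat W_1\ne W_1]\le C\,(n+2)^2\gamma^{\,n-2}\longrightarrow0,
\]
where $C$ does not depend on $n$. The same holds for Decoder~2. Hence the sum of the two error probabilities tends to $0$ for some sequence of fixed codebooks, which include $Q^n$.

\medskip
\noindent\textbf{Removing the Loss:} Apply what we have proved to $m$ parallel uses of the channel, with the product distribution $P^{\otimes m}$. Each $J_k(\K)$ is multiplied by $m$, so the rates $mR_k$ and $mR_{k0}$ satisfy \eqref{eq-region}. The constant $\theta$ becomes $\theta^m$, so $\delta$ becomes
\[
\delta_m=3+2\log\big(1+\ln(1+\theta^{-m})\big)=O(\log m).
\]
A code for the product channel is a code for the original channel whose encoders consult their feedback once every $m$ uses. The rates $(R_k-\delta_m/m)^+$, $k=1,2$, are therefore achievable. Letting $m\to\infty$ gives $(R_1,R_2)\in\mc C$. \done

\end{document}
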